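# A Short Proof of the Linear-Whittle and Shapley-Whittle Approximation Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

In a restless bandit with global rewards (RMAB-G), the payoff need not split across arms. Raman, Shi and Fang replace it with a separable surrogate and run the Whittle index policy. Their main approximation bound rests on the asymptotic optimality theorem of Weber and Weiss, which carries nearly all of the difficulty. We prove the bound without that theorem, using one coupling and one telescoping sum. The argument needs no relaxed problem, linear program or stationary distribution of the $N$-arm system. It gives an explicit error for any number of arms and any horizon, and it allows all arms to differ. Two examples show that the conventions on horizon, discount and budget that come with the Weber–Weiss theorem cannot be dropped.

## 1 Introduction

Restless multi-armed bandits (RMABs) describe a planner who can act on only $K$ of $N$ Markov processes in each round [2]. Raman, Shi and Fang [1] add a submodular reward shared by all arms, and they propose the Linear-Whittle and Shapley-Whittle policies for this model. Their main guarantee [1, Theorem 4] says that Linear-Whittle asymptotically earns a fraction $\beta_{\rm linear}$ of the optimum. Their Theorem 5 is its Shapley counterpart.

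The proof in [1] compares the reward with a separable surrogate and then cites Weber and Weiss [3] for the optimality of the index policy on that surrogate. The comparison takes a few lines, but the cited step is substantial. The proofs of it that we know solve a relaxed control problem, identify its optimum with a fluid equilibrium, and pass to a limit in the stochastic system.

We instead read a penalty for pulling directly off the attractor. A coupling shows that the index policy gives almost every arm an action that is optimal at this penalty. Summing the single-arm Bellman equations then shows that no policy does much better.

This note has three parts: (1) a finite-$N$ bound with a direct proof; (2) Theorems 4 and 5 of [1] as consequences, with extensions to distinct arms and to discount factors near one; and (3) examples that settle how those theorems must be read.

## 2 Background and Notation

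Arm $i$ has a state $s_i$ in a finite set $\mathcal S$, an action $a_i\in\{0,1\}$, and transition probabilities $P_i(s,a,s')$. Given the actions, the arms move independently. The budget satisfies $0<K<N$, and the reward is
$$R(\mathbf s,\mathbf a)=R_{\rm glob}(\mathbf s,\mathbf a)+\sum_i R_i(s_i,a_i).$$
Here $R_i\ge0$, and $R_{\rm glob}$ is monotone and submodular in $\mathbf a$ with $R_{\rm glob}(\mathbf s,\mathbf 0)=0$. Fix any initial state and a horizon $T$. For a possibly history-dependent policy $\pi$, put
$$J_f(\pi)=\frac1T\,\mathbb E_\pi\sum_{t=0}^{T-1}f(\mathbf s^{(t)},\mathbf a^{(t)}),\qquad \mathrm{OPT}=\max_\pi J_R(\pi).$$

A *surrogate* is a separable reward $r(\mathbf s,\mathbf a)=\sum_i r_i(s_i,a_i)$ with $r_i\ge 0$. Two are used in [1].

- **Linear.** Take $r_i(s,a)=R_i(s,a)+a\,p_i(s)$, where $p_i(s)=\max_{\mathbf s':s_i'=s}R_{\rm glob}(\mathbf s',\mathbf e_i)$. Set $\beta_{\rm linear}=\min(R/r)$.
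- **Shapley.** Take $r_i(s,a)=R_i(s,a)+a\,u_i(s)$, where $u_i$ is the weighted sum of marginal gains in [1, Equation (3)]. We use only that $u_i\ge0$. Set $\beta_{\rm shapley}=\min(R/r)/\max(R/r)$.

The extrema range over pairs $(\mathbf s,\mathbf a)$ with $\|\mathbf a\|_1\le K$, omitting $0/0$. Rescaling the rewards changes neither policies nor ratios, so we assume $\max_{i,s,a}r_i(s,a)=1$.

For a penalty $\lambda$ and a discount factor $\gamma\in[0,1]$, the Bellman equation of arm $i$ is
$$g_i+h_i(s)=\max_a Q_i(s,a),\qquad Q_i(s,a)=r_i(s,a)-\lambda a+\gamma\sum_{s'}P_i(s,a,s')h_i(s'),\tag{1}$$
normalized by $\min_s h_i(s)=0$. For $\gamma<1$ this is the equation of [1], with $h_i=V_i-\min V_i$ and $g_i=(1-\gamma)\min V_i$. For $\gamma=1$ it is the average-reward equation.

An arm is *irreducible* if every stationary policy makes it an irreducible Markov chain. In that case (1) has a unique solution [14, Chapters 6 and 8]. This textbook fact about a single finite Markov decision process is the only result we import.

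## 3 Defining the Policy and Its Attractor

**Definition 1 (Indexability).** The surrogate is *indexable*, with indices $w_i(s)$, if $a=1$ maximizes $Q_i(s,a)$ whenever $\lambda\le w_i(s)$, and $a=0$ does so whenever $\lambda\ge w_i(s)$.

The usual condition, that the passive set grows with $\lambda$, gives this because $Q_i$ is continuous in $\lambda$.

Partition the arms into classes $c$ whose members share $P_c$ and $r_c$. A class may contain just one arm. Give the pairs $(c,s)$ ranks $\rho_c(s)$ that cover $\{0,\dots,L-1\}$, so that a larger index always has a larger rank.

**Definition 2 (Index policy).** In each round, an arm of class $c$ in state $s$ receives the *key* $\rho_c(s)+U$, where $U$ is a fresh independent uniform variable on $(0,1)$. The policy $\pi_W$ pulls the $K$ arms with the largest keys. Write $\mathrm{ALG}=J_R(\pi_W)$.

For the two surrogates above, $\pi_W$ is Linear-Whittle or Shapley-Whittle. The keys only break ties, and they cover both random tie-breaking and a fixed priority order.

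A *profile* $m$ assigns a mass $m(c,s)\ge0$ to each pair, with $\sum_s m(c,s)$ equal to the fraction of arms in class $c$. The mass with key above $\theta$ is
$$F_m(\theta)=\sum_{c,s}m(c,s)\Pr[\rho_c(s)+U>\theta].$$
This falls continuously from $1$ to $0$ on $[0,L]$, so we can choose $\theta(m)\in(0,L)$ with $F_m(\theta(m))=K/N$. Pulling the mass above this cutoff gives the standard fluid map
$$\phi(m)(c,s')=\sum_s m(c,s)\,\mathbb E\,P_c\big(s,\mathbf 1\{\rho_c(s)+U>\theta(m)\},s'\big).$$

**Definition 3 (Uniform global attractor, as in [5]).** A profile $m^*$ is a *uniform global attractor* if
$$\varepsilon(\tau):=\sup_m\|\phi^\tau(m)-m^*\|_1\longrightarrow0\quad\text{as }\tau\to\infty.$$

Let $\theta^*=\theta(m^*)$, and let $\lambda^*$ be the index of the pairs of rank $\lfloor\theta^*\rfloor$.

**Standing assumptions.** The surrogate is irreducible and indexable, and it has a uniform global attractor. Competing policies pull exactly $K$ arms, as in [3]. If $\lambda^*\ge0$, they may pull any number up to $K$.

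## 4 Approximation Bounds

### 4.1 Main Results

Solve (1) at $\lambda=\lambda^*$, and define the loss of an action by
$$\Delta_i(s,a)=g_i+h_i(s)-Q_i(s,a)\ge0.$$
Let $B$ be the largest of the numbers $h_i(s)$ and $\Delta_i(s,a)$. Let $v=\max_\pi J_r(\pi)/N$ be the optimal surrogate reward per arm.

**Theorem 1.** *Suppose that $v>0$ and that $b_-r\le R\le b_+r$ on feasible pairs, where $b_-\ge0$ and $b_+>0$. For every integer $\tau\ge0$,*
$$\mathrm{ALG}\ge\Big(1-\frac{B\eta}{v}\Big)\frac{b_-}{b_+}\,\mathrm{OPT},\qquad \eta=\varepsilon(\tau)+\frac{2^\tau}{\sqrt N}+\frac{\tau+1}{T}+(1-\gamma).$$

To let $N$ grow, we need a sequence of instances. The *classical regime* [3, 4] fixes a finite list of classes, their transitions, their positive population shares, and $\alpha=K/N\in(0,1)$. We allow the rewards to vary with $N$, since $p_i$ and $u_i$ can.

We also cover a wider regime, in which every arm may be different. Let $H\ge1$ be an integer bounding the expected time for any arm to reach one state from another, under any randomized stationary policy. It exists by irreducibility and compactness of the set of such policies. Put $\mu=\frac1N\sum_i\max_{s,a}r_i(s,a)$. Call a sequence of instances *uniform* if

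- $H$ is bounded;
- $\mu$, $\alpha$ and $1-\alpha$ are bounded away from zero; and
- $\sup_N\varepsilon(\tau)\to0$ as $\tau\to\infty$.

**Theorem 2 (Theorems 4 and 5 of [1]).** *Consider the classical regime or, more generally, a uniform sequence. Let $N,T\to\infty$ with $\gamma=1$ or $\gamma\to1$, at any relative rates. Then Linear-Whittle and Shapley-Whittle satisfy, respectively,*
$$\mathrm{ALG}\ge(1-o(1))\,\beta_{\rm linear}\,\mathrm{OPT},\qquad \mathrm{ALG}\ge(1-o(1))\,\beta_{\rm shapley}\,\mathrm{OPT}.$$

**Corollary 2.1.** *In the classical regime, suppose the $r_c$ do not depend on $N$. There is $\gamma_0<1$ such that Theorem 2 also holds for each fixed $\gamma>\gamma_0$ at which the standing assumptions hold.*

The error is multiplicative, so the bounds remain meaningful when $\beta$ tends to zero with $N$. Long-run averages are included by sending $T\to\infty$ first. The coupling is Lemma 3, the telescoping sum proves Theorem 1, and the other two results follow by bounding $B$ and $v$. Appendix A contains the complete proofs.

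### 4.2 Necessity of the Conventions

The statements in [1] leave $T$ unspecified, use discounted indices, and let the optimum pull fewer than $K$ arms. The theorem of [3] that they invoke concerns long-run averages, average-reward indices and exactly $K$ pulls. Theorem 2 contains that case. The following examples show that the bound is false if any one of the three conventions is simply removed.

**Example 4.1 (Horizon and discount).** Let $K=N/2$, $\mathcal S=\{0,1\}$ and $P_i(s,a,1)=\frac14+\frac a2$. Half the arms form class I and have $R_i=0$. The rest form class II and have $R_i=s_i$. Let $R_{\rm glob}=q\sum_{i\in\mathrm I}a_i$, where $0<q<\frac12$ and $q\ne\gamma/2$.

The linear surrogate equals $R$, so $\beta_{\rm linear}=1$. The index is $q$ throughout class I and $\gamma/2$ throughout class II. The policy therefore always pulls one whole class, $\phi$ is constant, and the standing assumptions hold.

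- If $q<\gamma/2$, the policy pulls class II even in the last round, when this earns nothing. It loses at least $qN/(2T)$, while $\mathrm{OPT}\le N$. So the bound fails for every fixed $T$.
- If $\gamma/2<q$, the policy pulls class I, and $\mathrm{ALG}/\mathrm{OPT}\to(1+4q)/3<1$ as $T\to\infty$. So no fixed $\gamma<1$ works for all instances.

**Example 4.2 (Budget).** Take one state, $R_{\rm glob}=0$ and $R_i=1-a_i$. Then $\beta_{\rm linear}=1$ and $\lambda^*=-1$. The index policy earns $N-K$, whereas never pulling earns $N$.

## 5 Related Works

**Asymptotic optimality.** Weber and Weiss [3] treat identical arms in continuous time. Verloop [4] handles several classes through a fluid linear program and invariant distributions. Gast, Gaujal and Yan [5, 6] work in discrete time and obtain exponential rates under a further non-degeneracy condition. Avrachenkov, Borkar and Shah [7] use de Finetti's theorem for the related Lagrangian index with identical arms. These arguments all pass through an optimal solution of the relaxed problem. Ours does not, and it uses neither the continuity of $\phi$ nor the equation $\phi(m^*)=m^*$.

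**Sources of the ingredients.** The comparison of $R$ with $r$ is from [1]. The coupling in Lemma 3, whose error doubles each round, adapts the finite-horizon analysis of Brown and Smith [8], the closest precedent for our proof. Virtual arms also appear in [9], and following the fluid for a fixed window is standard [5]. The telescoping sum is a form of weak Lagrangian duality, related to the accounting in [10] and the rotated costs of [11]. The latter paper also has bounds like our bound on $B$. Our contribution is to combine these tools at the attractor's cutoff, so that the relaxed problem never has to be solved.

**Heterogeneous arms.** Asymptotically optimal policies for fully heterogeneous arms are given in [12, 13]. They are different from the Whittle policy, so those results do not give the bounds of [1].

## 6 Limitations and Conclusion

**Limitations.** We assume the attractor property, as [1] does. For distinct arms we need it uniformly in $N$. The factor $2^\tau$ is crude, and we do not recover the exponential rate of [5]. We make no claim about the hardness results, the oracle result or the upper bounds of [1].

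**Conclusion.** The Linear-Whittle and Shapley-Whittle bounds follow from two observations. The index policy nearly agrees with a fixed cutoff rule, and that rule is optimal for every arm at one common penalty.

## A Proofs of the Approximation Bounds

### A.1 The Finite Bound

**Lemma 3.** *Under $\pi_W$, let $Z_t$ count the arms whose action in round $t$ differs from $\mathbf 1\{\text{key}>\theta^*\}$. For $t\ge\tau$,*
$$\mathbb E Z_t\le2^\tau\sqrt N+N\varepsilon(\tau).$$

*Proof.* Let $C_t(\theta)$ count the keys above $\theta$ in round $t$. The set of arms with such keys and the set of pulled arms are nested. Hence
$$\text{these two sets differ in exactly }|C_t(\theta)-K|\text{ arms.}\tag{2}$$

By conditioning on the state $\tau$ rounds earlier, it suffices to treat $t=\tau$ from an arbitrary fixed state. Let $m_0$ be the profile of that state, and let $m_t=\phi^t(m_0)$.

Give each arm a virtual copy with the same initial state. In round $t$, the copy is pulled when its own key exceeds the deterministic number $\theta(m_t)$. An arm and its copy share their variables $U$ and their transition randomness, so equal states and equal actions lead to equal next states. The copies are independent of one another. By induction and the definition of $\phi$, their expected profile in round $t$ is $m_t$.

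Let $D_t$ count the arms whose state differs from that of their copy, and put $d_t=\mathbb E D_t+\sqrt N$. The number of virtual keys above $\theta$ has mean $NF_{m_t}(\theta)$ and variance at most $N$. It differs from $C_t(\theta)$ by at most $D_t$. Thus, for every $\theta$,
$$\mathbb E\,|C_t(\theta)-NF_{m_t}(\theta)|\le d_t.\tag{3}$$

An arm that agrees with its copy can separate from it only by receiving a different action. By (2),
$$D_{t+1}\le D_t+|C_t(\theta(m_t))-K|.$$
Since $NF_{m_t}(\theta(m_t))=K$, inequality (3) gives $d_{t+1}\le2d_t$. Therefore $d_\tau\le2^\tau\sqrt N$.

Finally, apply (2) and (3) at $\theta^*$, where $K=NF_{m^*}(\theta^*)$:
$$\mathbb E Z_\tau\le d_\tau+N|F_{m_\tau}(\theta^*)-F_{m^*}(\theta^*)|\le2^\tau\sqrt N+N\varepsilon(\tau).\qquad\square$$

**Theorem 1 (restated).** *If $v>0$ and $b_-r\le R\le b_+r$, then $\mathrm{ALG}\ge(1-B\eta/v)(b_-/b_+)\,\mathrm{OPT}$.*

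*Proof.* A key above $\theta^*$ has rank at least $\lfloor\theta^*\rfloor$, and hence index at least $\lambda^*$. Any other key has index at most $\lambda^*$. By indexability, the action $\mathbf 1\{\text{key}>\theta^*\}$ has zero loss.

Write $g$, $h(\mathbf s)$ and $\Delta(\mathbf s,\mathbf a)$ for the sums of $g_i$, $h_i(s_i)$ and $\Delta_i(s_i,a_i)$ over the arms. Under $\pi_W$ we have $\Delta\le BZ_t$ in round $t$. Use $Z_t\le N$ in the first $\tau$ rounds and Lemma 3 afterwards:
$$J_\Delta(\pi_W)\le NB\Big(\frac\tau T+\frac{2^\tau}{\sqrt N}+\varepsilon(\tau)\Big).\tag{4}$$

By the definition of $\Delta$, with $\mathbf s'$ the next state,
$$r(\mathbf s,\mathbf a)=g+\lambda^*\|\mathbf a\|_1-\Delta(\mathbf s,\mathbf a)+h(\mathbf s)-\gamma\,\mathbb E[h(\mathbf s')\mid\mathbf s,\mathbf a].$$
Averaging along the trajectory of any policy $\pi$ gives
$$J_r(\pi)=g+\lambda^*J_{\|\mathbf a\|_1}(\pi)-J_\Delta(\pi)+\frac{h(\mathbf s^{(0)})}T+\frac1T\,\mathbb E_\pi\Big[(1-\gamma)\sum_{t=1}^Th(\mathbf s^{(t)})-h(\mathbf s^{(T)})\Big].$$
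The second term is at most $\lambda^*K$, with equality for $\pi_W$. The last term lies in $[-NB/T,\,(1-\gamma)NB]$, because $0\le h\le NB$. Subtract the identity for $\pi_W$ from the identity for $\pi$, and use $J_\Delta(\pi)\ge0$ and (4):
$$J_r(\pi)-J_r(\pi_W)\le NB\eta.$$

Maximizing over $\pi$ gives $J_r(\pi_W)\ge(1-B\eta/v)Nv$. If $B\eta>v$, the theorem holds because $\mathrm{ALG}\ge0$. Otherwise, combine this inequality with $\mathrm{ALG}\ge b_-J_r(\pi_W)$ and $\mathrm{OPT}\le b_+Nv$. $\square$

### A.2 The Asymptotic Bounds

**Lemma 4.** *We have $B\le(H+2)^2$. If $T\ge2H$, then $v\ge\mu\min(\alpha,1-\alpha)/(8H)$.*

*Proof.* Consider one arm under a stationary policy with transition matrix $M$. Suppose that $g+h=f+\gamma Mh$, that $\min h=h(z)=0$, and that $f$ takes values in an interval of length $\ell$. The equation at $z$ gives $g\ge f(z)$, so $h\le\ell+Mh$. Iterating until the chain reaches $z$ gives
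$$0\le h\le\ell H.\tag{5}$$

For the policies that never pull and always pull, we can take $\ell=1$ at every penalty. With their functions $h$, the difference $Q_i(s,1)-Q_i(s,0)$ is within $H+1$ of $-\lambda$. So never pulling solves (1) with strict preferences when $\lambda>H+1$, and always pulling does so when $\lambda<-H-1$. Every index, including $\lambda^*$, therefore has absolute value at most $H+1$.

Now apply (5) to a maximizing policy in (1) at $\lambda^*$, with $\ell=1+|\lambda^*|\le H+2$. This gives $h_i\le\ell H$ and $\Delta_i\le\ell+\ell H$, which proves the bound on $B$.

For $v$, pull a uniformly random set of $K$ arms in each round. Each arm then follows the stationary policy that pulls with probability $\alpha$. Fix a pair $(s,a)$ maximizing $r_i$. By Markov's inequality, arm $i$ visits $s$ in any block of $2H$ rounds with probability at least $\frac12$. At its first visit it takes action $a$ with probability at least $\min(\alpha,1-\alpha)$. There are at least $T/(4H)$ disjoint blocks. Summing over blocks and arms proves the claim. $\square$

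**Theorem 2 (restated).** *In the classical regime or along a uniform sequence, as $N,T\to\infty$ and $\gamma\to1$, each of the two policies satisfies $\mathrm{ALG}\ge(1-o(1))\,\beta\,\mathrm{OPT}$ with its own $\beta$.*

*Proof.* The classical regime is uniform. Indeed, $H$ depends only on the transitions, and $\mu$ is at least the smallest class share. There are finitely many rankings, so only finitely many maps $\phi$ occur.

Along a uniform sequence, $B/v$ is bounded for large $T$ by Lemma 4. For each fixed $\tau$ we have $\limsup\eta\le\sup_N\varepsilon(\tau)$, and this is arbitrarily small for large $\tau$. Theorem 1 therefore gives $\mathrm{ALG}\ge(1-o(1))(b_-/b_+)\,\mathrm{OPT}$.

For the linear surrogate, submodularity gives
$$R_{\rm glob}(\mathbf s,\mathbf a)\le\sum_i a_iR_{\rm glob}(\mathbf s,\mathbf e_i)\le\sum_i a_ip_i(s_i),$$
so we take $b_+=1$ and $b_-=\beta_{\rm linear}$. For the Shapley surrogate, take $b_-=\min(R/r)$ and $b_+=\max(R/r)$. If this maximum is infinite, then $\beta_{\rm shapley}=0$ and the bound is trivial. $\square$

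**Corollary 2.1 (restated).** *In the classical regime with fixed $r_c$, Theorem 2 holds for each fixed $\gamma$ sufficiently close to $1$ at which the standing assumptions hold.*

*Proof.* For each ranking $\rho$, let $\Gamma_\rho$ be the set of $\gamma$ at which $\rho$ is consistent with the indices and the standing assumptions hold. There are finitely many rankings. We can thus choose $\gamma_0<1$ above every $\sup\Gamma_\rho$ that is less than $1$.

If $\gamma>\gamma_0$ lies in $\Gamma_\rho$, then $\Gamma_\rho$ contains a sequence $\gamma_N\to1$. The policy depends only on $\rho$, so Theorem 2 applied with $\gamma_N$ is a statement about the same policy. $\square$
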